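\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Bes}{B^\alpha_{2,\infty}(X)}

\title{A Short Proof of High-Order Gaussian Approximation on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\subset\R^d$ be a compact smooth submanifold of dimension $\varrho$ without boundary. Lei, Shi and Yuan proved that a binomial combination of $s$ Gaussian integral operators approximates each $f\in\Bes$ to order $\gamma^{\alpha-r}$ in $H^r(X)$, provided that $r<\alpha$ and $s>\alpha+\max\{0,-r\}$, and that its reproducing kernel Hilbert space norm is $O(\gamma^{-\varrho/2})$. We give a short proof, which requires only $0<\alpha-r<s$. In a fixed graph chart, the Gaussian operator is an average of translations followed by smooth multiplications. Each derivative in the bandwidth therefore costs one derivative of $f$, in every Sobolev norm. The approximation error is an $s$th finite difference in the bandwidth, and the theorem follows by summing a geometric series. The operator expansion on which the original proof is built is not needed. We recover it afterwards and use it to find the exact range of parameters in which the theorem holds.
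\end{abstract}

\textbf{MSC2020 subject classifications:} 41A25, 41A35, 41A40, 46E35.

\section{Introduction}\label{sec:introduction}

When data in $\R^d$ lie on a manifold $X$ of small dimension $\varrho$, one expects a kernel method to learn at a rate determined by $\varrho$. For the Gaussian kernel, a proof of this needs a function that is close to the target and has small norm in the reproducing kernel Hilbert space (RKHS). The natural candidate is the Gaussian average $T_\gamma f$ of the target $f$ at bandwidth $\gamma$. It was analyzed on manifolds by Ye and Zhou \cite{YZ08,YZ09}. Its error is in general no smaller than order $\gamma^2$, however smooth $f$ may be.

In Euclidean space this barrier is removed by combining the bandwidths $\gamma,2\gamma,\ldots,s\gamma$ with binomial weights, so that the error becomes an average of $s$th differences of $f$. The device comes from the classical proof of the Jackson--Stechkin inequality \cite[Chapter 7]{DL}. Eberts and Steinwart \cite{ES} used it for Gaussian kernels, and Hamm and Steinwart \cite{HS} applied it to low-dimensional data under smoothness assumptions in the ambient space.

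Several works treat intrinsic smoothness. Berenfeld and Hoffmann \cite{BH} bound the pointwise bias of high-order kernels on a submanifold. Divol \cite{Divol} bounds the bias of compactly supported high-order kernels for Besov densities, in Sobolev norms of order $-1$. For the Gaussian kernel, Tang, Wu, Cheng and Dunson \cite{TWCD} expand $T_\gamma f$ to any order for H\"older functions, and Liou and Lu \cite{LL} compute the coefficients for a fixed smooth $f$. Both expansions are derived in normal coordinates and have remainders in the supremum norm. Kumar \cite{Kumar} studies such averaging operators within the semiclassical pseudodifferential calculus.

Our subject is the main theorem of Lei, Shi and Yuan \cite[Section 3]{LSY}. It states that the binomial combination $S_{\gamma,s}$ of the operators $T_{j\gamma}$ satisfies
\[
    \|S_{\gamma,s}f-f\|_{H^r(X)}\leq C\gamma^{\alpha-r}\|f\|_{\Bes},
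    \qquad
    \|S_{\gamma,s}f\|_{\mathcal H_\gamma(X)}\leq C\gamma^{-\varrho/2}\|f\|_{L_2(X)}
\]
for $\alpha>0$, real $r<\alpha$ and $s>\alpha+\max\{0,-r\}$. Their proof, the only one we know, has three stages. They expand $T_\gamma$ in powers of $\gamma$ with an $L_2$ remainder. They show separately that $T_\gamma$ is uniformly bounded on $H^r(X)$. Finally they combine the two results by duality, interpolation and two frequency splittings.

The first two stages use normal coordinates centered at the evaluation point $x$. The target is then sampled at $\exp_x(\gamma z)$, which depends nonlinearly on $x$, and much of the work goes into controlling this map. We use one chart for all nearby $x$, in which $X$ is a graph. The sampling map becomes the translation $u\mapsto u+\gamma z$, which preserves every Sobolev norm, and Pythagoras' theorem extracts an exact Gaussian weight from the kernel. This has the following consequences.
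\begin{itemize}
    \item One application of Leibniz's rule shows that $\partial_t^nT_t$ maps $H^{r+n}(X)$ to $H^r(X)$ uniformly in $t$, for all $n$ and all real $r$ (Lemma~\ref{lem:derivatives}).
    \item Since $I-S_{\gamma,s}$ is an $s$th difference of $t\mapsto T_t$, both estimates above follow from that lemma in a few lines (Theorems~\ref{thm:rkhs} and \ref{thm:besov}). The hypothesis on $s$ is weakened to $s>\alpha-r$.
    \item The other two theorems of \cite[Section 3]{LSY}, on stability and expansion, become by-products (Corollary~\ref{cor:expansion}). We also show that the error estimate holds exactly when $\alpha-r<2\lceil s/2\rceil$ (Corollary~\ref{cor:range}).
\end{itemize}

The individual devices are familiar. Writing a kernel in a fixed chart as a smooth function of $t$, $u$ and $(v-u)/t$ is the starting point of the heat calculus; see \cite[Chapter 7]{Melrose} and \cite{Grieser}. Graph coordinates centered at the evaluation point appear in \cite{CL}. From \cite{LSY} we keep the near/far splitting, the use of the bandwidth as a real parameter after rescaling, the dyadic spectral blocks, and the RKHS computation. Our contribution is the reduction of the whole theorem to Lemma~\ref{lem:derivatives}, together with the proof of that lemma by translations.

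Section~\ref{sec:preliminaries} fixes notation and lists the standard facts that we quote. The lemma and the main results are stated in Section~\ref{sec:approximation}, and the by-products in Section~\ref{sec:application}. Section~\ref{sec:conclusions} contains closing comments. The proofs are in Appendix~\ref{sec:proofs}, whose first part is the complete proof of the main results.

\section{Preliminaries}\label{sec:preliminaries}

Functions are real-valued and $|\cdot|$ is the Euclidean norm. Constants $C$ may depend on $X$, $d$ and the orders $\alpha,r,s,n,N$, but never on the bandwidth or on the function being approximated.

\subsection{Graph charts and Gaussian kernels}

Let $X\subset\R^d$ be a compact embedded $C^\infty$ submanifold without boundary, of dimension $1\leq\varrho<d$. The induced metric defines the volume measure $V$ and the Laplace--Beltrami operator $\Delta_X\leq0$.

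By the implicit function theorem, each point has an open neighborhood $U$ in $X$ which, after a permutation of the coordinates, has the form
\[
    U=\varphi(\Omega),\qquad \varphi(u)=(u,h(u)),\qquad \Omega\subset\R^\varrho\text{ open}.
\]
Shrinking $\Omega$ and multiplying $h$ by a cutoff, we may assume that $h\in C_c^\infty(\R^\varrho;\R^{d-\varrho})$. We call $U$ a \emph{graph chart}. Its metric and volume density are
\[
    G=I+Dh^\top Dh,\qquad J=\sqrt{\det G}.
\]
The maps $\varphi$, $G$ and $J$ are defined on all of $\R^\varrho$, although $\varphi(u)$ need not lie in $X$ when $u\notin\Omega$. Both $h$ and $J$ are bounded together with all their derivatives. For $g\in C_c^\infty(U)$, we write $\widetilde g$ for the function equal to $g\circ\varphi$ on $\Omega$ and to zero elsewhere.

Let $\mathcal H_\gamma(X)$ be the RKHS on $X$ of the kernel $k_\gamma(x,y)=e^{-|x-y|^2/\gamma^2}$. For $j\geq1$ we have the standard inclusion \cite[Proposition 4.46]{SC}
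\begin{equation}\label{eq:inclusion}
    \mathcal H_{j\gamma}(X)\subset\mathcal H_\gamma(X),\qquad
    \|g\|_{\mathcal H_\gamma(X)}\leq j^{d/2}\|g\|_{\mathcal H_{j\gamma}(X)}.
\end{equation}

\subsection{Sobolev and Besov spaces}

For $r\in\R$, the space $H^r(X)$ is the completion of $C^\infty(X)$ in the norm $\|(I-\Delta_X)^{r/2}f\|_{L_2(X)}$. We use two textbook facts, valid for every real $r$; see \cite[Chapter 4]{Taylor} and \cite[Chapter 7]{Triebel}.
\begin{itemize}
    \item[(S1)] Multiplication by a smooth function is bounded on $H^r(X)$. For smooth $g$ supported in a fixed compact subset of a chart, $\|g\|_{H^r(X)}\asymp\|\widetilde g\|_{H^r(\R^\varrho)}$.
    \item[(S2)] Translations are isometries of $H^r(\R^\varrho)$, and partial derivatives are bounded from $H^{r+1}(\R^\varrho)$ to $H^r(\R^\varrho)$. If $m\geq|r|$ is an integer, then
    \[
        \|aF\|_{H^r(\R^\varrho)}\leq C_m\max_{|\nu|\leq m}\|\partial^\nu a\|_\infty\,\|F\|_{H^r(\R^\varrho)}.
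    \]
\end{itemize}

For $i\in\mathbb N_0$, denote by $P_i$ the spectral projection of $(I-\Delta_X)^{1/2}$ associated with $[2^i,2^{i+1})$. Its range consists of smooth functions. As in \cite{LSY}, the Besov space $\Bes$ is the real interpolation space $(L_2(X),H^m(X))_{\alpha/m,\infty}$ for an integer $m>\alpha>0$. We work with its usual equivalent norm (see \cite[Theorem 5.6.1]{BL}),
\[
    \|f\|_{\Bes}=\sup_{i\geq0}2^{i\alpha}\|P_if\|_{L_2(X)}.
\]
It follows directly that, for each $r\in\R$,
\begin{equation}\label{eq:blocks}
    \|P_if\|_{H^r(X)}\leq 2^{|r|}\,2^{i(r-\alpha)}\|f\|_{\Bes}.
\end{equation}

\section{Gaussian approximation by differences in the bandwidth}\label{sec:approximation}

We define the Gaussian integral operator for every real bandwidth by
\[
    T_tf(x):=\frac1{(|t|\sqrt\pi)^\varrho}\int_Xe^{-|x-y|^2/t^2}f(y)\,dV(y)\quad(t\neq0),
    \qquad T_0f:=f.
\]
For an integer $s\geq1$, the approximation operator of \cite{LSY} is
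\[
    S_{\gamma,s}:=\sum_{j=1}^s(-1)^{j+1}\binom sjT_{j\gamma}.
\]
Up to sign, $I-S_{\gamma,s}$ is the $s$th forward difference of $t\mapsto T_t$ at zero with step $\gamma$. It is therefore controlled by derivatives in $t$, which are bounded by our only lemma.

\begin{lemma}\label{lem:derivatives}
    For $f\in C^\infty(X)$, the function $(t,x)\mapsto T_tf(x)$ is smooth on $\R\times X$. For all $n\in\mathbb N_0$ and $r\in\R$,
    \begin{equation}\label{eq:derivatives}
        \sup_{t\in\R}\|\partial_t^nT_tf\|_{H^r(X)}\leq C\|f\|_{H^{r+n}(X)}.
    \end{equation}
\end{lemma}

The case $n=r=0$ gives the size of the approximant in the RKHS.

\begin{theorem}\label{thm:rkhs}
    If $s\geq1$ is an integer, $f\in L_2(X)$ and $\gamma>0$, then $S_{\gamma,s}f\in\mathcal H_\gamma(X)$ and
    \[
        \|S_{\gamma,s}f\|_{\mathcal H_\gamma(X)}\leq C\gamma^{-\varrho/2}\|f\|_{L_2(X)}.
    \]
\end{theorem}

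The cases $n=0$ and $n=s$ give the approximation error.

\begin{theorem}\label{thm:besov}
    Suppose that $\alpha>0$, $r\in\R$ and the integer $s$ satisfy $0<\alpha-r<s$. Then, for all $f\in\Bes$ and $\gamma>0$,
    \begin{equation}\label{eq:besov}
        \|S_{\gamma,s}f-f\|_{H^r(X)}\leq C\gamma^{\alpha-r}\|f\|_{\Bes}.
    \end{equation}
\end{theorem}

Since $\alpha-r\leq\alpha+\max\{0,-r\}$, this covers every case of the theorem in \cite{LSY}.

\begin{remark}
    The proof in \cite{LSY} uses estimates for the distance and volume in normal coordinates, moving orthonormal frames, and injectivity, Jacobian and chain-rule bounds for $x\mapsto\exp_x(\gamma z)$. Here translation invariance replaces all of these. No expansion of $T_\gamma$ is needed to bound a finite difference. Because \eqref{eq:derivatives} holds directly in the target norm, we also dispense with the duality and interpolation arguments for the Gaussian operators, with their stability on Besov spaces, and with the separate treatment of $r\leq0$ and $r>0$.
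\end{remark}

\section{Application to expansion and saturation}\label{sec:application}

Nothing in this section is used to prove Theorems~\ref{thm:rkhs} and \ref{thm:besov}. Our first corollary contains the stability theorem of \cite{LSY} and, for $r=0$, their expansion theorem.

\begin{corollary}\label{cor:expansion}
    For each $r\in\R$, the operators $T_\gamma$ extend to $H^r(X)$ with norms bounded uniformly in $\gamma>0$. There are differential operators $A_0=I,A_1,A_2,\ldots$ with smooth coefficients, depending only on $X$, such that
    \begin{equation}\label{eq:expansion}
        \Bigl\|T_\gamma f-\sum_{n=0}^N\gamma^{2n}A_nf\Bigr\|_{H^r(X)}
        \leq C\gamma^{2N+2}\|f\|_{H^{r+2N+2}(X)}
    \end{equation}
    for all $N\in\mathbb N_0$, $r\in\R$, $\gamma>0$ and $f\in H^{r+2N+2}(X)$. For $n\geq1$, the operator $A_n-\Delta_X^n/(4^nn!)$ has order at most $2n-2$.
\end{corollary}

Only even powers of $\gamma$ occur in \eqref{eq:expansion}, so one further order is gained when $s$ is odd. No other improvement is possible, on any manifold $X$.

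\begin{corollary}\label{cor:range}
    Let $\alpha>0$ and $r<\alpha$, and let $s\geq1$ be an integer. There is a constant $C$ such that \eqref{eq:besov} holds for all $f\in\Bes$ and $0<\gamma\leq1$ if and only if $\alpha-r<2\lceil s/2\rceil$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

All four theorems of \cite[Section 3]{LSY} follow from one formula, which expresses the Gaussian operator in a graph chart as a weighted average of translations. The applications in \cite{LSY} to logistic classification and elliptic solution operators can use the present proofs without change. Their statistical arguments are separate, and we have not reproved them. Our argument uses that $X$ has no boundary, since the translations act on all of $\R^\varrho$, and the case with boundary is not addressed here.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:approximation}}

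\begin{proof}[Proof of Lemma~\ref{lem:derivatives}]
    By a finite partition of unity, it suffices to treat $T_t(\chi f)$, where $\chi\in C_c^\infty(U)$ and $U$ is a graph chart. Fix $\psi\in C_c^\infty(U)$ equal to one near $\operatorname{supp}\chi$, and fix an integer $m\geq|r|$.

    \emph{The term $\psi T_t(\chi f)$.} For $t\in\R$ and $u,z\in\R^\varrho$,
    \[
        \varphi(u+tz)-\varphi(u)=t\,(z,q),\qquad q=q(t,u,z):=\int_0^1Dh(u+\theta tz)z\,d\theta,
    \]
    so this vector has squared length $t^2(|z|^2+|q|^2)$. Put $F:=\widetilde{\chi f}$, and let $W_t$ be the chart representative of $\psi T_t(\chi f)$, extended by zero. For $t\neq0$, the substitution $y=\varphi(u+tz)$ gives
    \begin{equation}\label{eq:translations}
        W_t(u)=\int_{\R^\varrho}a(t,u,z)\,F(u+tz)\,e^{-|z|^2}\,dz,
        \qquad a:=\pi^{-\varrho/2}\,\widetilde\psi(u)\,J(u+tz)\,e^{-|q|^2}.
    \end{equation}
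    The formula also holds at $t=0$, because then $|z|^2+|q|^2=z^\top G(u)z$ and $\int e^{-z^\top G(u)z}\,dz=\pi^{\varrho/2}/J(u)$.

    The functions $\widetilde\psi$, $J$, $Dh$ and $w\mapsto e^{-|w|^2}$ are bounded with all their derivatives. By the chain rule, $a$ and each of its derivatives in $(t,u)$ are therefore bounded by a polynomial in $|z|$, uniformly in $(t,u)\in\R\times\R^\varrho$. Since $F\in C_c^\infty(\R^\varrho)$, we may differentiate under the integral. Thus $W_t(u)$ is smooth in $(t,u)$, and
    \begin{equation}\label{eq:leibniz}
        \partial_t^nW_t(u)=\sum_{\ell=0}^n\binom n\ell\int_{\R^\varrho}
        \partial_t^{n-\ell}a(t,u,z)\,\bigl((z\cdot\nabla)^\ell F\bigr)(u+tz)\,e^{-|z|^2}\,dz.
    \end{equation}
    For fixed $t$ and $z$, each integrand is obtained from $F$ by at most $n$ differentiations, a translation and a multiplication. Minkowski's inequality and (S2) give, for some $M=M(m,n)$,
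    \[
        \|\partial_t^nW_t\|_{H^r(\R^\varrho)}
        \leq C\|F\|_{H^{r+n}(\R^\varrho)}\int_{\R^\varrho}(1+|z|)^Me^{-|z|^2}\,dz.
    \]
    By (S1), this is \eqref{eq:derivatives} for $\psi T_t(\chi f)$.

    \emph{The term $R_tf:=(1-\psi)T_t(\chi f)$.} The supports of $1-\psi$ and $\chi$ are disjoint compact sets, so $|x-y|\geq c>0$ on their product. Hence $R_0=0$. For $t\neq0$, the kernel
    \[
        K(t,x,y)=(1-\psi(x))\,\chi(y)\,(|t|\sqrt\pi)^{-\varrho}e^{-|x-y|^2/t^2}
    \]
    of $R_t$ and each of its derivatives are bounded by $e^{-c^2/t^2}$ times a polynomial in $1/|t|$. With $K(0,x,y):=0$, the kernel is thus smooth on $\R\times X\times X$, and each of its derivatives is bounded. In particular, the operator $(I-\Delta_X)^m(\partial_t^nR_t)(I-\Delta_X)^m$ has the bounded kernel $(I-\Delta_x)^m(I-\Delta_y)^m\partial_t^nK$, so it is bounded on $L_2(X)$ uniformly in $t$. Consequently,
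    \[
        \|\partial_t^nR_tf\|_{H^r(X)}\leq\|\partial_t^nR_tf\|_{H^{2m}(X)}
        \leq C\|f\|_{H^{-2m}(X)}\leq C\|f\|_{H^{r+n}(X)}.\qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}]
    For $t>0$, the integral $T_tf=(t\sqrt\pi)^{-\varrho}\int_Xf(y)k_t(\cdot,y)\,dV(y)$ converges in $\mathcal H_t(X)$, since each $k_t(\cdot,y)$ has norm one. The reproducing property and Lemma~\ref{lem:derivatives} with $n=r=0$, extended to $L_2(X)$ by density, give
    \[
        \|T_tf\|_{\mathcal H_t(X)}^2=(t\sqrt\pi)^{-\varrho}\langle f,T_tf\rangle_{L_2(X)}
        \leq Ct^{-\varrho}\|f\|_{L_2(X)}^2.
    \]
    Take $t=j\gamma$, apply \eqref{eq:inclusion}, and sum over $1\leq j\leq s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besov}]
    For $g\in C^\infty(X)$, applying the fundamental theorem of calculus $s$ times gives
    \begin{equation}\label{eq:difference}
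        g-S_{\gamma,s}g=\sum_{j=0}^s(-1)^j\binom sjT_{j\gamma}g
        =(-1)^s\int_{[0,\gamma]^s}\partial_t^sT_tg\big|_{t=t_1+\cdots+t_s}\,dt_1\cdots dt_s.
    \end{equation}
    We bound the sum by Lemma~\ref{lem:derivatives} with $n=0$, and the integral by the same lemma with $n=s$:
    \begin{equation}\label{eq:two-bounds}
        \|g-S_{\gamma,s}g\|_{H^r(X)}\leq C\min\bigl\{\|g\|_{H^r(X)},\ \gamma^s\|g\|_{H^{r+s}(X)}\bigr\}.
    \end{equation}
    Now let $f\in\Bes$ and $\beta:=\alpha-r$. Since $S_{\gamma,s}$ is bounded on $L_2(X)$, we have $f-S_{\gamma,s}f=\sum_i(I-S_{\gamma,s})P_if$ in $L_2(X)$. Taking $g=P_if$ in \eqref{eq:two-bounds} and using \eqref{eq:blocks}, we obtain
    \begin{equation}\label{eq:sum}
        \sum_{i\geq0}\|(I-S_{\gamma,s})P_if\|_{H^r(X)}
        \leq C\gamma^\beta\|f\|_{\Bes}\sum_{i\geq0}\min\bigl\{(2^i\gamma)^{-\beta},\ (2^i\gamma)^{s-\beta}\bigr\}.
    \end{equation}
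    As $0<\beta<s$, the terms with $2^i\gamma\geq1$ and those with $2^i\gamma<1$ form two geometric series, with total at most $(1-2^{-\beta})^{-1}+(1-2^{\beta-s})^{-1}$. The series for $f-S_{\gamma,s}f$ therefore also converges in $H^r(X)$, and \eqref{eq:besov} follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
    By density we may take $f$ smooth. The uniform bound is \eqref{eq:derivatives} with $n=0$. Define
    \[
        A_nf:=\frac1{(2n)!}\,\partial_t^{2n}T_tf\big|_{t=0}.
    \]
    Since $T_tf$ is smooth and even in $t$, Taylor's formula reads
    \[
        T_\gamma f-\sum_{n=0}^N\gamma^{2n}A_nf=\int_0^\gamma\frac{(\gamma-t)^{2N+1}}{(2N+1)!}\,\partial_t^{2N+2}T_tf\,dt,
    \]
    and \eqref{eq:derivatives} gives \eqref{eq:expansion}.

    The kernel $K$ vanishes to infinite order at $t=0$. Hence \eqref{eq:leibniz} at $t=0$, summed over the partition of unity, shows that $A_n$ is a differential operator of order at most $2n$ with smooth real coefficients. Its part of order $2n$ is obtained by substituting $\nabla$ for $\xi$ in the Gaussian moment
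    \[
        \frac{J(u)}{(2n)!\,\pi^{\varrho/2}}\int_{\R^\varrho}(z\cdot\xi)^{2n}e^{-z^\top G(u)z}\,dz
        =\frac{(\xi^\top G(u)^{-1}\xi)^n}{4^nn!}.
    \]
    Thus $B_n:=A_n-\Delta_X^n/(4^nn!)$ has order at most $2n-1$. It is symmetric in $L_2(X)$, because $T_t$ and $\Delta_X$ are. By integration by parts, passing to the adjoint changes the sign of its coefficients of order $2n-1$, so these coefficients vanish.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
    Put $\sigma:=2\lceil s/2\rceil$ and $\mu_\ell:=\sum_{j=0}^s(-1)^j\binom sjj^\ell$, with $0^0=1$. The second identity in \eqref{eq:difference}, with $t^\ell$ in place of $T_tg$, shows that $\mu_\ell=0$ for $\ell<s$ and $\mu_\ell\neq0$ for $\ell\geq s$. Note that $\sigma-2<s\leq\sigma$. We insert \eqref{eq:expansion} into the sum in \eqref{eq:difference}, first with $2N=\sigma-2$ and then with $2N=\sigma$. For smooth $g$ this gives
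    \[
        \|g-S_{\gamma,s}g\|_{H^r(X)}\leq C\gamma^\sigma\|g\|_{H^{r+\sigma}(X)},
        \qquad
        \lim_{\gamma\to0}\gamma^{-\sigma}(g-S_{\gamma,s}g)=\mu_\sigma A_{\sigma/2}g\quad\text{in }H^r(X).
    \]
    By the first statement, \eqref{eq:two-bounds} and \eqref{eq:sum} hold with $\sigma$ in place of $s$ on their right-hand sides. This proves \eqref{eq:besov} for $\alpha-r<\sigma$.

    Conversely, assume \eqref{eq:besov}. If $\alpha-r>\sigma$, the limit forces $A_{\sigma/2}=0$, contrary to Corollary~\ref{cor:expansion}. If $\alpha-r=\sigma$, it gives $\|A_{\sigma/2}g\|_{H^r(X)}\leq C\|g\|_{\Bes}$. The operator $(I-\Delta_X)^{\sigma/2}$ differs from a multiple of $A_{\sigma/2}$ by a differential operator of order at most $\sigma-2$. Hence every smooth $g$ satisfies
    \[
        \|g\|_{H^\alpha(X)}\leq C\|A_{\sigma/2}g\|_{H^r(X)}+C\|g\|_{H^{\alpha-2}(X)}\leq C\|g\|_{\Bes}.
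    \]
    Take $g=\sum_{i\in E}2^{-i\alpha}e_i$, where $E$ is a finite set of indices with $P_i\neq0$ and $e_i$ is an $L_2$ unit vector in the range of $P_i$. Then $\|g\|_{\Bes}=1$ and $\|g\|_{H^\alpha(X)}^2\geq\#E$. Since $E$ can be arbitrarily large, this is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} C.~Berenfeld and M.~Hoffmann. Density estimation on an unknown submanifold. arXiv:1910.08477, 2019.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21(1):5--30, 2006.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. arXiv:2102.07595, 2021.

\bibitem{ES} M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7:1--42, 2013.

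\bibitem{Grieser} D.~Grieser. Notes on heat kernel asymptotics. Lecture notes, 2004.

\bibitem{HS} T.~Hamm and I.~Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Stat.}, 49(6):3153--3180, 2021.

\bibitem{Kumar} A.~Kumar. On a quantum-classical correspondence: from graphs to manifolds. arXiv:2112.10748, 2021.

\bibitem{LSY} G.~Lei, L.~Shi, and X.~Yuan. High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022, 2026.

\bibitem{LL} J.-M. Liou and C.-C. Lu. Asymptotic expansion of the Gaussian integral operators on Riemannian submanifolds of $\R^n$. arXiv:2506.13238, 2025.

\bibitem{Melrose} R.~B. Melrose. \emph{The Atiyah--Patodi--Singer Index Theorem}. A K Peters, 1993.

\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{TWCD} T.~Tang, N.~Wu, X.~Cheng, and D.~Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. \emph{Ann. Stat.}, 54(2):1080--1099, 2026.

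\bibitem{Taylor} M.~E. Taylor. \emph{Partial Differential Equations I: Basic Theory}. Springer, second edition, 2011.

\bibitem{Triebel} H.~Triebel. \emph{Theory of Function Spaces II}. Birkh\"auser, 1992.

\bibitem{YZ08} G.-B. Ye and D.-X. Zhou. Learning and approximation by Gaussians on Riemannian manifolds. \emph{Adv. Comput. Math.}, 29(3):291--310, 2008.

\bibitem{YZ09} G.-B. Ye and D.-X. Zhou. SVM learning and $L_p$ approximation by Gaussians on Riemannian manifolds. \emph{Anal. Appl.}, 7(3):309--339, 2009.

\end{thebibliography}

\end{document}
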